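# Trading Multiplications for Plaintext Bits in Encrypted Dynamic Control: The Exact Exponent for Almost Every Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller can run over encrypted data indefinitely if its output is re-encrypted and is computed from the last $m$ inputs and outputs. When signals are quantized with step $L$, the existing design attains an error of order $L$ with a plaintext modulus of order $L^{-2}$. We ask whether a longer window, which costs more multiplications, permits a smaller modulus. We consider one plaintext per scalar sample, a controller starting at rest, and an error of order $L$ under bounded sensor noise. For almost every stabilizing single-input single-output controller of order $n$ and every fixed $m\ge n$, the smallest modulus is $L^{-3/2-(n-1)/(2m)+o(1)}$ as $L\to0$. With $l$ inputs and $h\le n$ outputs, the exponent is $1+\frac{l}{h+l}+\frac{n-h}{m(h+l)}$, provided that the actuator may re-scale by a constant matrix. The lower bounds allow arbitrary integer coefficients and deliberate modular overflow. No window, even one that grows as $L\to0$, beats the limiting exponent.

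## I. Introduction

Homomorphic encryption lets a networked controller compute on data that it cannot read [1], [2]. Dynamic controllers are difficult to implement in this way, because their state is updated recursively while a ciphertext tolerates only a limited number of operations.

One remedy is to let the actuator re-encrypt the controller output. The state matrix can then be converted to an integer matrix [3]. Alternatively, the state can be replaced by a window of past inputs and outputs, as in Lee, Lee, Kim, and Shim [4] and Teranishi, Sadamoto, and Kogiso [5]. Later work has made the homomorphic operations cheaper [6], [7] and has extended the window form to nonlinear controllers [8].

The design of [4] places two demands on the cryptosystem: the number of products in one linear combination, and the plaintext modulus $N$. Signals are rounded with step $L$ and coefficients with step $s$. The guaranteed error is of order $L+s$, and $N$ is of order $1/(Ls)$ [4, Theorem 1]. An error of order $L$ is therefore obtained with $N\asymp L^{-2}$, so that a plaintext has twice as many bits as a signal. In [9], the plaintext space of the integer state matrix approach is reduced by removing one factor $1/s$. Another remains, and it can be kept bounded when the matrices are rational. We know of no design in this line of work with an exponent below $2$ for generic real coefficients.

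The window in [4] equals the controller order $n$. Since this already represents the controller exactly, a longer window appears to be wasteful. However, it makes the representation non-unique: in the scalar case, the numerator and denominator may be multiplied by a common stable polynomial. Some of these representations lie unusually close to a scaled integer vector. This leads to our question: *how many plaintext bits do additional multiplications save?*

### A. Contribution and Outline

For a controller with $l$ inputs and $h\le n$ outputs, and for a window $m\ge n$, define
$$
\kappa_m:=\kappa_\infty+\frac{n-h}{m(h+l)},\qquad \kappa_\infty:=1+\frac{l}{h+l}.\tag{1}
$$
We require an error of order $L$ under bounded sensor noise, with the controller starting at rest. The following statements hold for almost every controller and every plant that it stabilizes.

- If $h=1$, the smallest modulus in the architecture of [4, Section III] is $L^{-\kappa_m+o(1)}$. For $l=1$, the exponent decreases from $2-1/(2n)$ to $3/2$ as the window grows.
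- The same formula holds for every $h\le n$ if the scalar factor applied at the actuator is replaced by an $h\times h$ matrix.
- If $h\ge2$ and the factor remains scalar, the exponent is $2-1/(hl)$, and a longer window does not change it. When $(h,l)=(2,1)$, we prove attainability only for $m\ge2n-1$.
- No exponent below $\kappa_\infty$ is possible, even if the window depends on $L$.

Several ingredients have precedents in filter design. These include trading filter length for word length [10], optimizing an overall gain [11], rounding by lattice reduction [12], and inserting cancelling poles and zeros [13]. Our number-theoretic tool is the estimate of Kleinbock and Margulis [14], used as in the extremality criterion of Aka, Breuillard, Rosenzweig, and de Saxcé [15]. The new steps are to verify that criterion for the structured subspaces formed by the representations of a controller, and to show that these subspaces determine the modulus despite rounding and overflow.

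Section II formulates the problem. Section III gives the design, and Section IV proves the lower bounds. Section V discusses their scope, and Section VI concludes.

### B. Notation

Let $\lceil\cdot\rfloor$ denote entrywise rounding. Reduction modulo $N$ takes values in $\mathbb Z_N:=\mathbb Z\cap[-N/2,N/2)$. We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $|\cdot|$ for the Euclidean norm, also on exterior powers. Signals are columns and coefficient vectors are rows. We put $g:=h+l$. Constants in $O(\cdot)$ never depend on $L$ or $N$.

## II. Preliminaries & Problem Formulation

### A. Encrypted Controller with a Finite Window

Let $y(k)\in\mathbb R^l$ and $u(k)\in\mathbb R^h$ be the controller input and output, both zero for $k<0$. For a window $m$, set
$$
z(k):=\operatorname{col}\{y(k-1),u(k-1),\ldots,y(k-m),u(k-m)\}\in\mathbb R^{mg}.
$$
A *design* with step $L>0$ consists of a modulus $N\ge2$, a matrix $M\in\mathbb Z^{h\times mg}$, and a matrix $S\in\mathbb R^{h\times h}$. It computes
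$$
v(k)=M\lceil z(k)/L\rfloor \bmod N,\qquad u(k)=LS\,v(k).\tag{2}
$$
The sensor and the actuator encrypt the entries of $\lceil y/L\rfloor$ and $\lceil u/L\rfloor$ modulo $N$. The controller holds an encryption of $M$ and evaluates $v(k)$. The actuator decrypts it and applies $LS$.

This takes $mhg$ homomorphic multiplications per step, all on fresh ciphertexts. Any cryptosystem that evaluates a sum of $mg$ products modulo $N$ can be used [4, Property 1].

A design is *scalar* if $S=sI$, which is automatic for $h=1$. Up to the ordering of $z$, the controller of [4, Section III] is a scalar design with $m=n$.

### B. Required Property of Lattices

We use the following case of [14, Theorem 5.2]. The "goodness" hypothesis of that theorem holds for polynomials of bounded degree [14, Section 3], and it is preserved under division by a function whose absolute value is bounded above and away from zero.

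**Proposition 1.** Let $\mathcal B$ be a Euclidean ball, and let $\mathcal B'$ be the concentric ball with $3^D$ times its radius. Fix $b\in\mathbb N$, $\rho>0$, and a polynomial $f$ without zeros on the closure of $\mathcal B'$. There exist $c,\alpha>0$ with the following property. Suppose that $E:\mathcal B'\to GL_D(\mathbb R)$ is such that $fE$ has polynomial entries of degree at most $b$, and
$$
\sup_{\theta\in\mathcal B}|x_1E(\theta)\wedge\cdots\wedge x_dE(\theta)|\ge\rho
$$
for all $d\ge1$ and all linearly independent $x_1,\ldots,x_d\in\mathbb Z^D$. Then, for every $\eta>0$, the set of $\theta\in\mathcal B$ such that $|xE(\theta)|<\eta$ for some nonzero $x\in\mathbb Z^D$ has measure at most $c\eta^\alpha$. □

### C. Problem Formulation

Consider the plant and the given controller
$$
x_p(k+1)=Ax_p(k)+Bu(k),\qquad y(k)=Cx_p(k)+\nu(k),\tag{3}
$$
$$
x_c(k+1)=Fx_c(k)+Gy(k),\qquad u(k)=Hx_c(k),\qquad x_c(0)=0,\tag{4}
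$$
where $x_c(k)\in\mathbb R^n$ and $h\le n$. Their closed loop is assumed to be Schur stable. The signal $\nu$, which does not appear in [4], represents sensor noise or a reference.

Let $\Theta$ be the set of controllable and observable triples $\theta=(F,G,H)$ with $\operatorname{rank}H=h$ and $HG\ne0$. It is open and has full measure. "Almost every controller" refers to Lebesgue measure on these triples.

Denote the signals of (3), (4) by $(y',u')$ and those of (2), (3) by $(y,u)$. A design has *error at most $\epsilon$* if
$$
\|y(k)-y'(k)\|\le\epsilon,\qquad\|u(k)-u'(k)\|\le\epsilon\qquad(k\ge0)
$$
whenever the two loops share an initial plant state with $\|x_p(0)\|\le1$ and a signal $\nu$ with $\sup_k\|\nu(k)\|\le1$.

Given a constant $\Gamma$ and a window $m$, we seek the smallest modulus of a design with step $L$ and error at most $\Gamma L$, as $L\to0$.

## III. Encrypted Controller Design

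Write the transfer function of (4) in the delay variable $w$ as
$$
K(w)=\sum_{i\ge1}K_iw^i,\qquad K_i=HF^{i-1}G.
$$
Given a row vector $x$, pad it with zeros and cut it into blocks $p_1,q_1,p_2,q_2,\ldots$ of alternating lengths $l$ and $h$. Put $p(w)=\sum p_iw^i$ and $q(w)=\sum q_iw^i$, and consider
$$
p(w)+q(w)K(w)=tK(w),\qquad t\in\mathbb R^{1\times h}.\tag{5}
$$
On $\Theta$, the matrix $[K_1\ \cdots\ K_n]$ has rank $h$. Hence $t$, when it exists, is a linear function of $x$.

We call $\mathcal H\in\mathbb R^{h\times mg}$ *exact* if, for each $a$, its $a$-th row satisfies (5) with $t$ equal to the $a$-th unit row. In that case $u'(k)=\mathcal Hz'(k)$ for all $k$.

One exact matrix is provided by [4, Lemma 1]. Choose $R$ so that $\bar F=F-RH$ is nilpotent. Let $\mathcal H_*$ have the blocks $H\bar F^{i-1}G$ and $H\bar F^{i-1}R$ at lag $i$. These vanish for $i>n$, so $\mathcal H_*$ is exact for every $m\ge n$.

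The next lemma separates two requirements. For stability, $SM$ need only lie in a fixed neighborhood of $\mathcal H_*$. For accuracy, it may approximate any exact matrix.

**Lemma 1.** There exist $\gamma,Y,\Gamma_0>0$, independent of $m\ge n$, such that a design has error at most $\Gamma_0L$ whenever
$$
\|SM-\mathcal H_*\|\le\frac1{2\gamma},\qquad \|SM-\mathcal H\|\le L,\qquad N>2\|S^{-1}\|\Big(\frac YL+\Gamma_0\Big),\tag{6}
$$
where $S$ is invertible and $\mathcal H$ is some exact matrix. □

*Proof.* The recursion $u=\mathcal H_*z+e$ is realized by
$$
x_c(k+1)=Fx_c(k)+Gy(k)+Re(k),\qquad u(k)=Hx_c(k)+e(k).
$$
By closed-loop stability, its loop with the plant has a finite $\ell^\infty$ gain from $e$ to $(y,u)$. Let $\gamma\ge1$ bound this gain, and let $Y$ bound $(y',u')$ over all admissible $x_p(0)$ and $\nu$. Set $\Gamma_0=\gamma(2Y+\|\mathcal H_*\|+1)$.

First omit the modular reduction in (2). Then $u-u'=\mathcal H_*(z-z')+e$, where
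$$
e=(SM-\mathcal H_*)(z-z')+(SM-\mathcal H)z'+SM\big(L\lceil z/L\rfloor-z\big).
$$
If the error is at most $\Gamma_0L$ before time $k$, then for $i\le k$,
$$
\|e(i)\|\le\frac{\Gamma_0L}{2\gamma}+YL+\frac{(\|\mathcal H_*\|+1)L}2=\frac{\Gamma_0L}{\gamma}.
$$
The error is thus at most $\Gamma_0L$ at time $k$, and by induction at all times. Finally, $M\lceil z/L\rfloor=S^{-1}u/L$ has norm less than $N/2$ by (6), so the modular reduction has no effect. ∎

Taking $S=sI$, $M=\lceil\mathcal H_*/s\rfloor$, and $s\asymp L$ recovers the modulus $O(L^{-2})$ of [4]. To improve on it, we look for integer points near the following subspaces, where $m\ge n$ and $J>n$.

| Subspace | Definition | Ambient dimension $D$ | Dimension $r$ |
|---|---|---|---|
| $W_m$ | rows satisfying (5) for some $t$ | $mg$ | $(m+1)h-n$ |
| $W_m^0$, for $h\ge2$ | rows of $W_m$ with $t=0$, with the zero block $p_1$ deleted | $mg-l$ | $mh-n$ |
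| $V_J$ | rows satisfying (5) modulo $w^{J+1}$ for some $t$ | $Jg-h$ | $Jh$ |
| $\Lambda$, for $h\ge2$ | the line spanned by $K_1$, read as a row | $hl$ | $1$ |

To verify the dimensions, note that the coefficients of $w,\ldots,w^m$ in (5) determine $p$ from $(t,q)$. By controllability, the next $n$ coefficient equations are equivalent to
$$
tHF^m=\sum_{i=1}^mq_iHF^{m-i},\tag{7}
$$
which also implies all later ones. By observability, (7) consists of $n$ independent equations, even when $t=0$. In $V_J$, the rows $t,q_1,\ldots,q_{J-1}$ are free.

In each case, let $\mu:=r/D\in(0,1)$. For $W_m$, we have $2-\mu=\kappa_m$.

These subspaces depend on a fixed number of parameters, however large $D$ is. Results about almost every subspace of $\mathbb R^D$ therefore do not apply directly. The following lemma shows that they are nevertheless in sufficiently general position.

**Lemma 2.** Let $W(\theta)$ be any of the four families. For every subspace $U\subset\mathbb R^D$, the inequality
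$$
\dim(U\cap W(\theta))\le\mu\dim U\tag{8}
$$
holds on a dense subset of $\Theta$. □

*Proof.* The left side is the nullity of a linear system in $(t,x)$ with coefficients polynomial in $\theta$. It therefore suffices to find one $\theta\in\Theta$ satisfying (8). For $\Lambda$ and a proper subspace $U$, take a generic triple, for which $HG\notin U$. We treat the other three families together.

*Step 1: A Sylvester matrix.* For $a=1,\ldots,h$, let $n_a=\lfloor(n+a-1)/h\rfloor$. Then $n_a\ge1$ and $\sum_an_a=n$. Take polynomial rows
$$
p^a(w)=\sum_{i=1}^{n_a}p_i^aw^i,\qquad q^a(w)=\sum_{i=0}^{n_a}q_i^aw^i
$$
with indeterminate coefficients. List the entries of $(q_0^a,p_1^a,q_1^a,\ldots,p_{n_a}^a,q_{n_a}^a)$ as $\xi_{a,e}$ for $-h<e\le gn_a$, and put $\xi_{a,e}=0$ for other $e$. Stack these rows into $P(w)$ and $Q(w)$, and let $K=-Q^{-1}P$.

For generic $\xi$, this $K$ has a realization in $\Theta$. Indeed, when $Q(0)$ is invertible, the observer-form realization has order $\sum_a n_a=n$ [16, Section 6.4]. The conditions
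$$
\operatorname{rank}[K_{i+j-1}]_{i,j\le n}\ge n,\qquad \operatorname{rank}[K_1\ \cdots\ K_n]=h,\qquad K_1\ne0
$$
are Zariski open. The last is clearly nonempty. The first two hold when $Q$ is diagonal and the first column of $K$ has entries $1/\pi_a(w^{-1})$, where the $\pi_a$ are monic of degrees $n_a$ and have $n$ distinct roots in total.

Define an infinite matrix by
$$
\Sigma_{jh+a,\,c}=\xi_{a,\,c-jg},\qquad j\ge0,\quad 1\le a\le h,\quad c\ge1.\tag{9}
$$
Row $jh+a$ lists the coefficients of the positive powers in $w^j(p^a,q^a)$. It satisfies (5) with $t=-q_0^a$ if $j=0$, and with $t=0$ otherwise. Its indeterminate entries occupy the columns $jg-h<c\le(j+n_a)g$.

Take the following $r\times D$ submatrix $\Sigma(\xi)$, whose rows lie in the subspace concerned:

- for $W_m$, rows $1,\ldots,(m+1)h-n$ and columns $1,\ldots,mg$;
- for $W_m^0$, the same submatrix without its first $h$ rows and first $l$ columns;
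- for $V_J$, rows $1,\ldots,Jh$ and columns $1,\ldots,Jg-h$.

Number its rows and columns from $1$. The indeterminate entries of row $i$ fill an interval of columns $(\alpha_i,\beta_i]$ with integer endpoints. We claim that
$$
\alpha_i\le(i-1)D/r,\qquad \beta_i\ge iD/r.\tag{10}
$$
For $W_m$ and $W_m^0$, we have
$$
\alpha_i\le g\lfloor(i-1)/h\rfloor,\qquad \beta_i=D-g\lfloor(r-i)/h\rfloor.
$$
Since $n\ge h$ gives $D/r\ge g/h$ in both cases, (10) follows. For $V_J$, write $i=jh+a$. Then $\alpha_i=\max\{0,jg-h\}$ and $\beta_i\ge\min\{D,(j+1)g\}$, and (10) follows from $D/r=g/h-1/J$ and $j<J$.

*Step 2: Evenly distributed nonzero minors.* For $\omega\in(0,1]$, let $I_\omega$ consist of the columns
$$
c_i=\lceil(i-1+\omega)D/r\rceil,\qquad i=1,\ldots,r.
$$
They increase strictly, and each entry $(i,c_i)$ is an indeterminate by (10).

The minor on $I_\omega$ is a nonzero polynomial. To see this, substitute $\lambda^{(e-a)^2}$ for each indeterminate $\xi_{a,e}$. In the numbering of (9), a nonzero entry becomes $\lambda^{(c-jg-a)^2}$, and $jg+a$ increases strictly with the row index. By the rearrangement inequality, the diagonal term of the determinant has strictly smaller degree in $\lambda$ than any other nonzero term. It therefore cannot cancel.

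If $\omega$ is uniform on $(0,1]$, each column belongs to $I_\omega$ with probability $r/D=\mu$. Every column set $\mathcal J$ thus meets some $I_\omega$ in at least $\mu\,\#\mathcal J$ elements. Consequently, the columns in $\mathcal J$ have rank at least $\mu\,\#\mathcal J$ for generic $\xi$.

*Step 3: Arbitrary subspaces.* Let $d=\dim U$. Write $U=\{x:xZ=0\}$, where $Z$ has $D-d$ columns whose first nonzero entries equal $1$ and occur in distinct positions. Let $\mathcal J$ be the set of these positions. As $\lambda\to0$,
$$
\Sigma(\xi)\operatorname{diag}(\lambda^c)_{c=1}^D\;Z\;\operatorname{diag}(\lambda^{-c})_{c\in\mathcal J}
$$
converges to the submatrix of $\Sigma(\xi)$ on $\mathcal J$. By (9), $\Sigma(\xi)\operatorname{diag}(\lambda^c)$ equals $\Sigma(\xi')$ up to nonzero row factors, where $\xi'_{a,e}=\lambda^e\xi_{a,e}$. Hence $\operatorname{rank}\Sigma(\xi')Z\ge\mu(D-d)$ for some $\xi'$, and therefore for generic $\xi'$.

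Choose such a $\xi'$ with a realization $\theta\in\Theta$. The map $x\mapsto xZ$ has rank at least $\mu(D-d)$ on $W(\theta)$. Its kernel there has dimension at most $r-\mu(D-d)=\mu d$. ∎

In the terminology of [15], Lemma 2 says that the families lie in no constraining pencil. Part (i) of the next lemma is the resulting extremality, and we include its derivation for completeness.

Let $\Pi$ be the orthogonal projector onto $W(\theta)$. For $0<L<1$, define
$$
E_L:=L^{1-\mu}\Pi+L^{-\mu}(I-\Pi),
$$
and note that $\det E_L=1$.

**Lemma 3.** There is a set $\Theta_0\subset\Theta$ of full measure such that the following hold for every $\theta\in\Theta_0$, each subspace in the table, every $\delta>0$, and all sufficiently small $L$.

(i) Every nonzero $x\in\mathbb Z^D$ satisfies $|xE_L|\ge L^\delta$.

(ii) For every $x_0\in\mathbb R^D$, some $x\in\mathbb Z^D$ satisfies $|(x-x_0)E_L|\le L^{-\delta}$. □

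*Proof.* The subspace is defined by polynomial linear equations and has constant dimension, so $\Pi$ is locally rational in $\theta$. Cover $\Theta$ by countably many balls $\mathcal B$ such that the closure of $\mathcal B'$ lies in $\Theta$ and $\Pi$ has a common denominator $f$ that does not vanish there. The degrees of the entries of $fE_L$ are bounded independently of $L$.

The space $\bigwedge^d\mathbb R^D$ is the orthogonal sum of the spaces $\bigwedge^jW\wedge\bigwedge^{d-j}W^\perp$, on which $E_L$ acts as the scalar $L^{j-\mu d}$. For a decomposable unit $d$-vector $\sigma$, let $\phi(\theta,\sigma)$ be the norm of its component in the summands with $j\le\mu d$. The image of $\sigma$ under $E_L$ has norm at least $\phi(\theta,\sigma)$.

Suppose that $\sigma$ represents $U$. Its component with $j=\dim(U\cap W)$ is nonzero, as one sees by extending a basis of $U\cap W$ to a basis of $U$. By Lemma 2, $\sup_{\mathcal B}\phi(\cdot,\sigma)>0$. By compactness of the set of such $\sigma$, these suprema have a common positive lower bound $\rho$. A nonzero wedge of integer vectors has norm at least $1$, so Proposition 1 applies with constants independent of $L$.

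Thus (i) fails on a subset of $\mathcal B$ of measure $O(L^{\alpha\delta})$. Apply the Borel–Cantelli lemma along $L=2^{-i}$, for each rational $\delta>0$ and each of the countably many families. Changing $L$ by a factor of at most $2$ changes $|xE_L|$ by a factor of at most $2$. This proves (i).

By (i) and Minkowski's second theorem, the unimodular lattice $\mathbb Z^DE_L$ has $D$ independent vectors of length $O(L^{-(D-1)\delta})$. Its covering radius has the same bound. Since $\delta$ is arbitrary, (ii) follows. ∎

We can now construct the encrypted controller.

**Theorem 1.** Let $\theta\in\Theta_0$ stabilize the plant, and fix $m\ge n$ and $\delta>0$. The following hold for all sufficiently small $L$.

(a) For every integer $N\ge L^{-\kappa_m-\delta}$, there is a design with window $m$, modulus $N$, and error at most $\Gamma_0L$.

(b) Let $h\ge2$, and assume $m\ge2n-1$ if $(h,l)=(2,1)$. For every integer $N\ge L^{-2+1/(hl)-\delta}$, there is a scalar design with window $m$, modulus $N$, and error at most $\Gamma_0L$. □

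*Proof.* Put $\eta=\delta/3$.

(a) Let $\mu=2-\kappa_m$ and $X=L^{-(1-\mu)-2\eta}$. Apply Lemma 3(ii) for $W_m$ to each row of $X\mathcal H_*$. This gives an integer matrix
$$
M=X\mathcal H_*+\Omega+\Xi,\qquad \|\Omega\|=O(XL^\eta),\qquad\|\Xi\|=O(XL^{1+\eta}),\tag{11}
$$
where the rows of $\Omega$ lie in $W_m$.

Let $T$ be the matrix whose rows are the vectors $t$ associated by (5) with the rows of $X\mathcal H_*+\Omega$. Then $T=X(I+O(L^\eta))$. Set $S=T^{-1}$. By linearity, $\mathcal H:=S(X\mathcal H_*+\Omega)$ is exact, and
$$
\|SM-\mathcal H\|=O(L^{1+\eta}),\qquad\|SM-\mathcal H_*\|=O(L^\eta),\qquad \|S^{-1}\|/L=O(L^{-\kappa_m-2\eta}).
$$
Hence (6) holds for small $L$.

(b) Let $\mu=1/(hl)$, and define $X$ by the same formula. Lemma 3(ii) for $\Lambda$, applied to $XK_1$, gives an integer matrix $P_1$ and a real number $t$ with
$$
t=X(1+O(L^\eta)),\qquad P_1=tK_1+O(XL^{1+\eta}).
$$

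The ratio $r/D$ for $W_m^0$ satisfies
$$
\frac{mh-n}{mg-l}\ge\frac1{hl}.\tag{12}
$$
For $(h,l)=(2,1)$, this is the condition $m\ge2n-1$. In the other cases it follows from $m\ge n$ and $hl(h-1)\ge h+l$.

The first block of $\mathcal H_*$ is $K_1$. Apply Lemma 3(ii) for $W_m^0$ to each row of $t\mathcal H_*$ with this block removed, and use $P_1$ as the first block of $M$. We obtain $M=t\mathcal H_*+\Omega+\Xi$, where the bounds in (11) hold because of (12). The rows of $\Omega$ satisfy (5) with zero right side, so $\mathcal H_*+\Omega/t$ is exact. With $S=t^{-1}I$, condition (6) follows as before. ∎

**Remark 1** (*Choice of parameters*). Choose $L$ from the desired error and $m$ from the available number of multiplications. Each row of $M$ is then obtained offline from a closest vector problem in dimension at most $mg$, preceded in case (b) by one in dimension $hl$. Babai's algorithm [17] suffices, since its approximation factor depends only on the dimension. The matrix $S$ is computed last. It depends on the controller and is stored at the actuator with the secret key. □

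## IV. Lower Bounds on the Plaintext Modulus

A design need not resemble those of Theorem 1. Its coefficients may be comparable to $N$, and the reduction in (2) may occur at every step. We show that an accurate design nevertheless yields a short integer vector near one of the subspaces above.

Fix one of the pairs
$$
(k,D)=(m+n,\ mg),\qquad (J,\ Jg-h),\qquad(1,\ l).\tag{13}
$$
The first is used for designs with window $m$, and the other two for designs with any window. For $x\in\mathbb R^D$, list the coefficients of $w^k,\ldots,w$ in $p+qK-tK$ as $x\Phi-t\Psi$. This defines matrices $\Phi$ and $\Psi$.

The set of $x$ with $x\Phi=t\Psi$ for some $t$ is $W_m$ in the first case, by (7), and $V_J$ in the second. In the third case, $\Phi=I$ and $\Psi=K_1$.

**Lemma 4.** Let $\theta\in\Theta$ stabilize the plant, and fix $\Gamma>0$. Suppose that $x\Phi\ne0$ for every nonzero $x\in\mathbb Z^D$. For sufficiently small $L$, every design with error at most $\Gamma L$ has an invertible $S$ with
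$$
\tau:=\|S^{-1}\|=O(NL).
$$
Moreover, there are a nonzero $M'\in\mathbb Z^{h\times D}$ and a nonzero integer $\iota=O(1)$ such that
$$
\|M'\|=O(\tau),\qquad\|M'\Phi-\iota S^{-1}\Psi\|=O(\tau L).\tag{14}
$$
The constants and the threshold on $L$ depend only on the plant, $\theta$, $\Gamma$, and $(k,D)$. □

*Proof. Step 1: Prescribing the input.* Let $k_0=\max\{k,n\}$ and $x_p(0)=0$. For a sufficiently small constant $\rho>0$, every sequence $y(0),\ldots,y(k_0)$ bounded by $\rho$ is produced by an admissible $\nu$.

To see this, set $\nu(i)=y(i)-Cx_p(i)$ recursively. Suppose that the values before time $i$ are admissible. Accuracy, causality, and $u'=K*y'$ give
$$
u(j)=(K*y)(j)+O(L),\qquad j\le i,
$$
where $*$ denotes convolution. Then $\nu(i)=O(\rho+L)$, which is admissible for small $\rho$ and $L$.

Let $\mathcal Y$ be the box of integer sequences $\hat y$ of this length that are bounded by $\rho/L$. With $y=L\hat y$, we obtain
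$$
Sv(j)=(K*\hat y)(j)+O(1),\qquad j\le k_0,\quad \hat y\in\mathcal Y.\tag{15}
$$

*Step 2: The re-scaling matrix.* Recall that $[K_1\ \cdots\ K_n]$ has rank $h$. There is thus a constant $c>0$ such that, for each unit row $\lambda$, some $\hat y\in\mathcal Y$ satisfies $|\lambda(K*\hat y)(n)|\ge c/L$. Since $\|v(n)\|\le N/2$, (15) shows that $|\lambda S|$ is at least a constant multiple of $1/(NL)$. Hence $S$ is invertible and $\tau=O(NL)$.

*Step 3: Increments.* Let $\zeta\in\mathbb Z^D$ consist of the first $D$ entries of the quantized history
$$
\operatorname{col}\{\hat y(k-1),\lceil u(k-1)/L\rfloor,\hat y(k-2),\ldots\}.
$$
Let $M_D$ consist of the first $D$ columns of $M$, padded with zeros if necessary. In the last two cases of (13), all further entries of the history vanish, because $u(0)=0$. In every case, therefore,
$$
v(k)\equiv M_D\zeta\pmod N,\qquad \zeta=\Phi\hat y+O(1),\qquad Sv(k)=\Psi\hat y+O(1).\tag{16}
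$$
Here $\Phi$ and $\Psi$ act on $\operatorname{col}\{\hat y(0),\ldots,\hat y(k-1)\}$.

An *increment* is the change $(\Delta\zeta,\Delta v)$ of $(\zeta,v(k))$ between two points of $\mathcal Y$ that differ by a coordinate unit vector. By (16), $\Delta\zeta=O(1)$ and $\Delta v=O(\tau)$. The zero input gives $(\zeta,v(k))=0$, so every value of this pair is a sum of increments.

We claim that the vectors $\Delta\zeta$ span $\mathbb R^D$. They belong to a fixed finite set of integer vectors. If they did not span, a nonzero integer row $x$ from a fixed finite list would annihilate all of them, and hence every $\zeta$. Substituting $\lfloor\rho/L\rfloor$ times each coordinate vector for $\hat y$ in (16) would give $x\Phi=O(L)$. This is impossible for small $L$, since $x\Phi\ne0$ for every $x$ on the list.

*Step 4: Removing the modular reduction.* Choose $D$ independent vectors $\Delta\zeta$ as the columns of a matrix $Z$, and let $V$ contain the corresponding vectors $\Delta v$. Put
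$$
\iota=\det Z,\qquad M'=V\operatorname{adj}Z.
$$
Then $1\le|\iota|=O(1)$ and $\|M'\|=O(\tau)$. From $M_DZ\equiv V$, we get $M'\equiv\iota M_D\pmod N$.

Every increment consequently satisfies $M'\Delta\zeta\equiv\iota\Delta v\pmod N$. Both sides are $O(\tau)=O(NL)$. For small $L$ they differ by less than $N$, so they are equal. Summing increments gives the identity of integer vectors
$$
M'\zeta=\iota v(k)\qquad\text{on }\mathcal Y.
$$
Since $\Psi\ne0$, (16) shows that $v(k)$ is not identically zero. Thus $M'\ne0$.

Finally, (16) gives $(M'\Phi-\iota S^{-1}\Psi)\hat y=O(\tau)$ on $\mathcal Y$. Substituting the same multiples of coordinate vectors as in Step 3 proves (14). ∎

**Theorem 2.** Let $\theta\in\Theta_0$ stabilize the plant, and fix $\Gamma,\delta>0$ and $m\ge n$. For all sufficiently small $L$, every design with step $L$ and error at most $\Gamma L$ satisfies:

(a) $N\ge L^{-\kappa_m+\delta}$, if its window is $m$;

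(b) $N\ge L^{-\kappa_\infty+\delta}$, whatever its window;

(c) $N\ge L^{-2+1/(hl)+\delta}$, whatever its window, if it is scalar and $h\ge2$. □

*Proof.* Let $W=W_m$ or $W=V_J$. Lemma 3(i), with an exponent smaller than $1-\mu$, shows that $W$ contains no nonzero integer vector. Since $x\Phi=0$ implies $x\in W$, Lemma 4 applies.

Let $x$ be a nonzero row of $M'$. The distance from $(x,t)$ to the kernel of the fixed linear map $(x,t)\mapsto x\Phi-t\Psi$ is $O(|x\Phi-t\Psi|)$. Hence (14) gives
$$
|x|=O(NL),\qquad\operatorname{dist}(x,W)=O(NL^2).\tag{17}
$$
By Lemma 3(i),
$$
L^{\delta/4}\le|xE_L|=O(NL^{2-\mu}).
$$
Thus $N\ge L^{-(2-\mu)+\delta/2}$ for small $L$.

The choice $W=W_m$ proves (a). For $V_J$, the ratio $\mu=Jh/(Jg-h)$ tends to $h/g=2-\kappa_\infty$. Fixing a sufficiently large $J$ proves (b).

For (c), use the third pair in (13). Since $S$ is scalar, (14) shows that the whole matrix $M'$, read as a row, satisfies (17) with $W=\Lambda$. The same argument applies with $\mu=1/(hl)$. ∎

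Theorems 1 and 2 together answer the question of Section II.

**Corollary 1.** Let $h\le n\le m$. For almost every controller (4), every plant that it stabilizes, and every fixed $\Gamma\ge\Gamma_0$, the smallest modulus $N_m(L)$ of a design with window $m$, step $L$, and error at most $\Gamma L$ satisfies
$$
\lim_{L\to0}\frac{\log N_m(L)}{\log(1/L)}=1+\frac l{h+l}+\frac{n-h}{m(h+l)}.
$$
If only scalar designs are allowed, the limit is unchanged for $h=1$, and it equals $2-1/(hl)$ under the assumptions of Theorem 1(b). □

## V. Discussions

### A. Comparison to Previous Results

The exponent is the asymptotic number of plaintext bits per signal bit. The following table evaluates it for $n=5$. The dimensions $(h,l)=(2,5)$ are those of the aircraft example in [4].

| $(h,l)$ | Re-scaling | Bound of [4] | $m=5$ | $m=10$ | $m=20$ | $m\to\infty$ |
|---|---|---|---|---|---|---|
| $(1,1)$ | scalar | 2 | 1.9 | 1.7 | 1.6 | 1.5 |
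| $(2,5)$ | scalar | 2 | 1.9 | 1.9 | 1.9 | 1.9 |
| $(2,5)$ | matrix | 2 | 1.8 | 1.757 | 1.736 | 1.714 |
| $(4,1)$ | matrix | 2 | 1.24 | 1.22 | 1.21 | 1.2 |

For a single-input single-output controller, the coefficients need only half as many bits as the signals in the limit of long windows. For scalar designs with $h\ge2$, the obstruction is the first Markov parameter $K_1$. It must be approximated by a multiple of one integer matrix, and older samples cannot assist.

A longer window does not change the number of transmitted ciphertexts or the multiplicative depth. The matrices of Theorem 1 can also be used in the packed implementation of [4, Section IV], with $2m$ ciphertext multiplications per step. For this, choose an $N$ above the threshold that supports packing, and let the actuator add the slots of each partition modulo $N$. The result is exactly $v(k)$.

These comparisons are asymptotic. The threshold on $L$ depends on the plant, the controller, and $m$, and we make no claim about running time at a particular word length.

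### B. Scope of the Results

*Finer quantization.* Theorem 2 ties the error to the step. One could instead seek an error $\epsilon$ with $L\ll\epsilon$. This does not improve the exponents for designs that exclude overflow through the norm bound $\|M\|\,\|\lceil z(k)/L\rfloor\|<N/2$.

Indeed, $L=O(\epsilon)$ is necessary, since inputs smaller than $L/2$ are rounded to zero and $K_1\ne0$. Equations (15) and (16) hold with $O(\epsilon/L)$ in place of $O(1)$. Step 2 of Lemma 4 and the norm bound give $\|S^{-1}\|=O(NL)$ and $\|M\|=O(NL)$. Since now $v(k)=M_D\zeta$, we obtain $M_D\Phi-S^{-1}\Psi=O(NL\epsilon)$. Thus (17), and with it Theorem 2, holds with $\epsilon$ in place of $L$. We have not proved this for $L\ll\epsilon$ without the norm bound.

*Exceptional controllers.* The words "almost every" cannot be removed. Suppose that two nonzero entries of $K_1$ have a Liouville ratio $\beta$, and consider scalar designs with error at most $\Gamma L$. Lemma 4 with $(k,D)=(1,l)$ gives a fraction with denominator $O(NL)$ within $cL$ of $\beta$, for some constant $c$.

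Choose $a/b$ with $0<|\beta-a/b|\le b^{-i}$, and set $L=|\beta-a/b|/(2c)$. The two fractions are distinct and at distance at most $3cL$. Hence $N$ is at least a constant multiple of $L^{-2}/b$, and so of $L^{-2+1/i}$. For such controllers, the exponent $2$ of [4] is needed along a sequence of steps, whatever the window.

*Other architectures.* The lower bounds concern (2). They do not cover schemes that split a sample into several plaintexts or re-encrypt additional signals.

## VI. Conclusion

We have determined how the plaintext modulus of the finite-window encrypted controller (2) depends on its number of multiplications. For almost every controller with $h\le n$, a window $m\ge n$, and an error proportional to the signal step, the optimal exponent is $\kappa_m$. It is attained by choosing among redundant representations of the controller, and modular overflow cannot lower it. The main remaining questions are the exponent with an unrestricted signal step and explicit constants at practical word lengths. The scalar case $(h,l)=(2,1)$ with $n\le m<2n-1$ is also left open.

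## References

[1] K. Kogiso and T. Fujita, "Cyber-security enhancement of networked control systems using homomorphic encryption," in *Proc. 54th IEEE Conf. Decision and Control*, 2015, pp. 6836–6843.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo, and G. J. Pappas, "Encrypted control for networked systems: An illustrative introduction and current challenges," *IEEE Control Syst. Mag.*, vol. 41, no. 3, pp. 58–78, 2021.

[3] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Autom. Control*, vol. 68, no. 2, pp. 660–672, 2023.

[4] J. Lee, D. Lee, J. Kim, and H. Shim, "Encrypted dynamic control exploiting limited number of multiplications and a method using RLWE-based cryptosystem," *IEEE Trans. Syst., Man, Cybern.: Syst.*, vol. 55, no. 1, pp. 158–169, 2025. arXiv:2307.03451.

[5] K. Teranishi, T. Sadamoto, and K. Kogiso, "Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption," *IEEE Trans. Control Netw. Syst.*, vol. 11, no. 1, pp. 271–283, 2024.

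[6] "Ring-LWE based encrypted controller with unlimited number of recursive multiplications and effect of error growth," arXiv:2406.14372.

[7] "Taking advantage of rational canonical form for faster Ring-LWE based encrypted controller with recursive multiplication," arXiv:2512.24658.

[8] D. Hong, D. Song, M. Jeong, and J. Kim, "ARX-implementation of encrypted nonlinear dynamic controllers using observer form," arXiv:2512.21244.

[9] "Further methods for encrypted linear dynamic controllers utilizing re-encryption," arXiv:2307.16445.

[10] D. Kodek and K. Steiglitz, "Filter-length word-length tradeoffs in FIR digital filter design," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 28, 1980.

[11] Y. C. Lim, "Design of discrete-coefficient-value linear phase FIR filters with optimum normalized peak ripple magnitude," *IEEE Trans. Circuits Syst.*, vol. 37, 1990.

[12] N. Brisebarre, S.-I. Filip, and G. Hanrot, "A lattice basis reduction approach for the design of finite wordlength FIR filters," *IEEE Trans. Signal Process.*, vol. 66, 2018.

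[13] K. K. Parhi and D. G. Messerschmitt, "Pipeline interleaving and parallelism in recursive digital filters, Part I," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[14] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, pp. 339–360, 1998.

[15] M. Aka, E. Breuillard, L. Rosenzweig, and N. de Saxcé, "Diophantine approximation on matrices and Lie groups," *Geom. Funct. Anal.*, vol. 28, pp. 1–57, 2018.

[16] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[17] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, pp. 1–13, 1986.
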